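# Asymptotically Exact $L_2$-Gain Analysis of Coupled Parabolic PDEs using Linear PI Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse to the Linear PI Inequality (LPI) test of Jagt and Peet for the $L_2$-gain of a Partial Differential Equation (PDE), together with rates of convergence. We first show that the cone of positive operators in the original test is too small: for the 2D reaction-diffusion equation with a positive reaction rate, the test is infeasible at every degree. We then add one weight per spatial variable. For coupled, strongly parabolic PDEs on a box of any dimension, with disturbances in the domain and in the flux boundary conditions, we obtain Linear Matrix Inequalities (LMIs) that are eventually feasible if and only if the PDE is exponentially stable with gain below the prescribed level. Their solutions solve the LPI in the enlarged cone. In two dimensions, if the gain exceeds the norm of the feedthrough, a piecewise polynomial basis certifies the gain to accuracy $\varepsilon$ with matrices of size $O(\log^4(1/\varepsilon))$. For reaction-advection-diffusion systems, monomials of degree $d$ give the error $O(d^{-8})$, and this exponent is sharp for our LMI.

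## I. INTRODUCTION

A population that diffuses and grows in a square habitat $\Omega$ is commonly described by the KISS model
$$\dot u=\Delta u+\lambda u+w,\qquad z=\int_\Omega u,\qquad u|_{\partial\Omega}=0. \tag{1}$$
The sensitivity of the total population $z$ to the forcing $w$ is measured by the $L_2$-gain $\gamma^*$. This is the least constant such that $\|z\|_{L_2}\le\gamma^*\|w\|_{L_2}$ whenever $u(0)=0$.

For an ordinary differential equation, the bounded real lemma provides an LMI that is feasible exactly when the system is stable with $\gamma^*<\gamma$. For 2D PDEs, Jagt and Peet [1] obtained a sufficient condition of this kind. They rewrite the PDE as a Partial Integral Equation (PIE), and require two Partial Integral (PI) operators to lie in a cone parameterized by positive matrices. Their main theorem states that feasibility implies the gain bound, provided that $w$ does not enter the boundary conditions. It does not say whether a certificate exists, or how the bound depends on the degree.

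Later work gives sufficient conditions for estimation in 2D [2], stability in $N$ dimensions [3], and control in 1D [4]. For 1D PIEs with a known Lyapunov certificate, [5] approximates the transfer function with error bounds on finite frequency intervals. The closest converse we know is [6], which proves that Legendre LMIs are asymptotically necessary for stability of delay systems. Conditions that combine finitely many eigenmodes with the energy of the remainder appear in [7], [8], but these require the eigenfunctions. We know of no converse theorem or convergence rate for the test of [1].

Three difficulties stand in the way. First, the operator in the LPI is in general not coercive, so one cannot simply approximate an exact storage operator. Second, membership of the cone is an algebraic identity, which is stronger than positivity. Third, solutions are singular at the corners of the domain.

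We address these for strongly parabolic systems, a class containing every numerical example of [1]. Section III states the LPI with boundary disturbances. Section IV shows that the original cone fails for (1), and Section V proves the identity that repairs it. Section VI constructs the LMI and proves the main result, Theorem 10. Section VII gives examples and proves sharpness.

Several ideas are borrowed. The storage function, an energy plus a finite-dimensional correction, is in the spirit of [7], [8]. The error analysis uses equilibrated fluxes [9] and a duality argument as in [10]. The doubling of polynomial approximation rates at corners and the use of geometric grids come from the $p$ and $hp$ finite element theory of Babuška, Suri and Guo; see [11], [12].

## II. Preliminaries

### A. Notation

Let $\Omega:=[-1,1]^N$, with coordinates $s=(s_1,\dots,s_N)$, written $(x,y)$ if $N=2$. Any box reduces to $\Omega$ by scaling. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2$ inner product and norm. Complex inner products are linear in the first argument, and real quadratic forms are extended to Hermitian forms.

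For $u\in H^1(\Omega)^n$, let
$$Ju:=(u,\partial_1u,\dots,\partial_Nu),\qquad \|u\|_1:=\|Ju\|,\qquad \iota u:=(u,0,\dots,0).$$
For a matrix function $C$, let $C[u]:=\int_\Omega C^TJu$. The letters $K,c$ denote positive constants that depend only on the system and may change between lines.

A *grid* is a partition of $[-1,1]$ into intervals, and its *cells* are products of these intervals. The *trivial grid* has one interval. The *geometric grid of order $d$* has nodes $\pm1$ and $\pm(1-2^{-j})$ for $0\le j\le d$. Given a grid, $S_d$ denotes the scalar- or vector-valued functions that are polynomials of degree at most $d$ in each variable on each cell.

### B. Cones of Positive PI Operators

A 1D PI operator has the form
$$(\mathcal Rv)(x)=R_0(x)v(x)+\int_{-1}^xR_1(x,\theta)v(\theta)d\theta+\int_x^1R_2(x,\theta)v(\theta)d\theta .$$
A PI operator on $\Omega$ is a matrix whose entries are sums of products of 1D PI operators acting on distinct variables. It has *degree $d$* if all its parameters are cellwise polynomials of degree at most $d$ in each variable. It is *polynomial* if the grid is trivial.

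These operators are closed under sums, products and adjoints, with degrees growing at most linearly. On any grid, a polynomial PI operator of degree $k$ maps $S_d$ into $S_{d+2k+1}$.

Set $g_0:=1$ and $g_i:=1-s_i^2$.

**Definition 1.** The cone $\Xi_d$ consists of the self-adjoint operators on $\mathbb R^m\times L_2^n$ whose quadratic form at $(v_0,v)$ is a finite sum of terms
$$\int_\Omega g\,|b^Tv_0+\mathcal Rv|^2 .$$
Here $b\in\mathbb R^m$, $\mathcal R$ is a PI operator of degree $d$, and $g$ is a product of distinct $g_i$. For $N=2$ and the trivial grid, $\Xi_d^\circ\subseteq\Xi_d$ is the cone obtained by allowing only $g\in\{1,\,g_1g_2\}$.

Expanding $\mathcal R$ in a basis turns membership into an LMI with one Gram matrix per weight. Up to the convention for counting degrees, $\Xi_d^\circ$ is the cone of [1, Sec. V], with the two weights specified there.

### C. Two Finite-Dimensional Results

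**Lemma 2** (Scherer and Hol [13]). *A symmetric polynomial matrix that is positive definite on $\Omega$ equals $\sum_{j=0}^Ng_jR_j^TR_j$ for some polynomial matrices $R_j$.*

We also need a form of the strict Kalman–Yakubovich–Popov lemma. The proof follows Rantzer [14].

**Lemma 3.** *Let $q$ be a quadratic form on a finite-dimensional real space $Y$, and let $\xi,\rho:Y\to\mathbb R^m$ be linear. Suppose that $q(\mathsf y)>0$ for each complex $\mathsf y\ne0$ satisfying $\xi\mathsf y=0$, or $\rho\mathsf y=i\omega\xi\mathsf y$ for some $\omega\in\mathbb R$. Then $q(\mathsf y)-2(\xi\mathsf y)^TX\rho\mathsf y$ is positive definite for some symmetric $X$.*

*Proof.* Identify $q,\xi,\rho$ with matrices. If no $X$ exists, separation gives $Z=LL^T\neq0$ with $\operatorname{tr}(qZ)\le0$ and $\rho Z\xi^T+\xi Z\rho^T=0$. Hence $(\rho+\xi)L=(\rho-\xi)LU$ for an orthogonal $U$. Let $e_k$ be an orthonormal complex eigenbasis of $U$. Each $Le_k$ satisfies one of the two relations in the hypothesis, and not all $Le_k$ vanish. Thus $\operatorname{tr}(qZ)=\sum_kq(Le_k)>0$, a contradiction. ∎

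## III. An LPI for Parabolic Input-Output Systems

### A. A Standardized Parabolic Format

Let $M=[M_{ij}]$, $B=[B_i]$ and $C=[C_i]$ be real polynomial block matrices, with $0\le i,j\le N$ and $n$ rows per block. Let $D$ be constant. We consider
$$\sigma=MJu-Bw,\qquad \dot u=\sum_{i=1}^N\partial_i\sigma_i-\sigma_0,\qquad z=C[u]+Dw, \tag{2}$$
where $w(t)\in\mathbb R^{n_w}$ and $z(t)\in\mathbb R^{n_z}$.

Each face $s_i=\pm1$ is either a *Dirichlet face*, on which $u=0$, or a *flux face*, on which $\sigma_i=0$. Flux faces include Neumann and Robin conditions driven by $w$. Throughout, we assume *strong parabolicity*:
$$[M_{ij}+M_{ji}^T]_{i,j=1}^N>0\quad\text{on }\Omega. \tag{3}$$
No symmetry of $M$ and no sign condition on the lower-order terms is imposed.

We say that (2) is of *Laplacian type* if $N=2$, $M_{11}=M_{22}$ is constant, $M_{12}=M_{21}=0$, and $M_{i0},M_{0i},B_i,C_i$ vanish on the flux faces normal to $s_i$.

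Let $V$ be the space of $u\in H^1(\Omega)^n$ vanishing on the Dirichlet faces, and let $a(u,\chi):=\langle MJu,J\chi\rangle$. By (3), Gårding's inequality $a(u,u)\ge c\|u\|_1^2-K\|u\|^2$ holds. For $u(0)\in L_2$ and $w\in L_2$, there is therefore a unique weak solution [15], defined by
$$\langle\dot u,\chi\rangle=-\langle MJu-Bw,J\chi\rangle\qquad(\chi\in V).$$
Exponential stability (in $L_2$) and the gain $\gamma^*$ refer to these solutions.

Define
$$\mathcal N:=(JV)^\perp,\qquad L_\omega:=MJ+i\omega\iota,\qquad L_\omega^\dagger:=M^TJ-i\omega\iota .$$
Suppose (2) is exponentially stable. By the Fredholm alternative, for each $p\in L_2$ there is a unique $u\in V$ with $L_\omega u-p\in\mathcal N$. Moreover,
$$\|u\|_1\le K\operatorname{dist}(p,\mathcal N)\quad\text{uniformly in }\omega\in\mathbb R. \tag{4}$$
For bounded $\omega$, this follows by continuity. For large $|\omega|$, testing with $u$ gives
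$$|\omega|\|u\|^2\le K\|u\|_1^2+\operatorname{dist}(p,\mathcal N)\|u\|_1,$$
which absorbs the last term in Gårding's inequality. The same statements hold for $L^\dagger_\omega$.

Let $u_\omega$ be the solution for $p=Bw$, and set $G(i\omega)w:=C[u_\omega]+Dw$. As usual, $\gamma^*=\sup_\omega\|G(i\omega)\|$. The last estimate shows that $u_\omega\to0$ weakly in $V$ as $|\omega|\to\infty$. Hence $G(i\omega)\to G(i\infty):=D$.

### B. The LPI with Boundary Disturbances

Call (2) *PIE-compatible* if its boundary conditions determine $u$ from $v=\partial_1^2\cdots\partial_N^2u\in L_2^n$ through a bijection
$$u=\mathcal T_0v+T_1w,$$
where $T_1$ is a polynomial matrix and $\partial^\alpha\mathcal T_0$ is a polynomial PI operator for $|\alpha|\le2$. Such maps are constructed in [1], [3]. In particular, they exist for Dirichlet and Neumann conditions with a Dirichlet face in each direction [3, Cor. 4], provided that the Neumann data have a polynomial lifting $T_1w\in V$.

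Substitution in (2) gives the PIE
$$\partial_t(\mathcal T_0v+T_1w)=\mathcal Av+\mathcal Bw,\qquad z=\mathcal Cv+\mathcal Dw .$$
Given $\mathcal P=\mathcal P^*$, let $-\mathcal Q$ be the self-adjoint operator whose quadratic form at $(\zeta,w,v)$ is
$$\gamma|\zeta|^2+\gamma|w|^2-2\zeta^T(\mathcal Cv+\mathcal Dw)-2\langle\mathcal T_0v+T_1w,\mathcal P(\mathcal Av+\mathcal Bw)\rangle. \tag{5}$$
The LPI test asks for $\mathcal P$ and $\epsilon>0$ such that
$$\mathcal P-\epsilon I\in\Xi_d,\qquad-\mathcal Q\in\Xi_d. \tag{6}$$
With $T_1=0$ and $\Xi_d^\circ$ in place of $\Xi_d$, this is the hypothesis of the main theorem of [1]. The dissipation argument used there carries over.

**Lemma 4.** *For any PIE, (6) implies $\|z\|_{L_2}\le\gamma\|w\|_{L_2}$ for each of its solutions with $u(0)=0$. If the PIE represents an exponentially stable system of Laplacian type, then (6) also implies $\gamma^*\le\gamma$.*

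*Proof.* With $\zeta=z/\gamma$, the form (5) equals $\gamma|w|^2-\gamma^{-1}|z|^2-\frac d{dt}\langle u,\mathcal Pu\rangle$. Integration proves the first claim.

For the second, the generator $A$ has the same domain as the Laplacian with the given boundary conditions. The range of $\mathcal T_0$ contains the eigenfunctions of that Laplacian, so it is a core for $A$. Approximate $u_\omega-T_1w$ by $\mathcal T_0v_k$ in the graph norm. Then $\mathcal Av_k+\mathcal Bw\to i\omega u_\omega$, so the real part of the last term of (5) tends to zero. Thus $2\operatorname{Re}\zeta^*G(i\omega)w\le\gamma(|\zeta|^2+|w|^2)$. ∎

## IV. An Obstruction in the Original Cone

The weight $g_1g_2$ is nonnegative on $\Omega$, but also on the quadrant $\{x,y>1\}$. A certificate in $\Xi^\circ_d$ would therefore prove stability on that quadrant, where it fails.

**Proposition 5.** *Consider a PIE-compatible 2D system whose unforced dynamics are $\dot u=Au:=\Delta u+\lambda u$, with $\lambda>0$. There are no $d$, $\gamma$, $\epsilon>0$ and $\mathcal P$ such that $\mathcal P-\epsilon I\in\Xi_d^\circ$ and $-\mathcal Q\in\Xi_d^\circ$.*

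*Proof.* Suppose they exist. Let $\mathsf D:=\partial_x\partial_y$, and let $m$ exceed the degrees of all PI operators involved. Take $U$ smooth with compact support in the interior of $\Omega$. Set $u=\mathsf D^mU$, $v=\mathsf D^2u$, $\zeta=0$ and $w=0$.

After integration by parts, each of these PI operators, applied to $u$ or $v$, becomes a differential operator with polynomial coefficients applied to $U$. In particular, $R:=\mathsf D^m\mathcal P\mathsf D^m$ is such an operator. The two cone conditions give
$$R=\epsilon\mathsf D^{2m}+\sum_jE_j^*h_jE_j,\qquad-(RA+AR)=\sum_j\tilde E_j^*\tilde h_j\tilde E_j,$$
where $E_j,\tilde E_j$ are differential operators and $h_j,\tilde h_j\in\{1,g_1g_2\}$. All coefficients are polynomials, so both identities hold on $\mathbb R^2$.

For large $T$, let $s_0:=(T^2,T^2)$ and
$$U(t,s):=e^{\lambda t}(4\pi t)^{-1}e^{-|s-s_0|^2/4t},\qquad1\le t\le T.$$
Then $\dot U=AU$. Define $\mathcal E(t):=\int_{\mathbb R^2}U\,RU$.

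The weights are nonnegative on $\{x,y>1\}$. Outside this quadrant, $|s-s_0|\ge T^2-1$. That region therefore contributes at most $e^{-T^2}$ in absolute value to each sum of weighted squares. Consequently,
$$\dot{\mathcal E}(t)\le e^{-T^2},\qquad \mathcal E(T)\ge\epsilon c_me^{2\lambda T}T^{-2m-1}-e^{-T^2},$$
with $c_m>0$. However, $\mathcal E(1)$ grows at most polynomially in $T$. Letting $T\to\infty$ gives a contradiction. ∎

After scaling, Proposition 5 applies to the KISS example of [1] and to its variations 2) and 3). It concerns exact feasibility with the printed weights. It does not rule out solutions that are feasible to solver tolerance.

## V. A Sum-of-Squares Gårding Identity

We now show that the separate weights $g_i$ suffice to certify Gårding's inequality up to a finite-rank term. For quadratic forms on $H^1(\Omega)^n$, write $q\succeq q'$ if $q-q'$ is a finite sum of terms $\int g_j|\mathcal RJu|^2$, with $0\le j\le N$ and $\mathcal R$ a polynomial PI operator.

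Let $\pi_k$ be the orthogonal projection of $L_2[-1,1]$ onto the polynomials of degree at most $k$. A superscript indicates the variable on which it acts.

**Lemma 6.** *Let $k\ge2$ and $\pi:=\pi_{k+1}^{1}\cdots\pi_{k+1}^N$. Then*
$$\|\nabla u\|^2\succeq2\sqrt k\,\big(\|u\|^2-\|\pi u\|^2\big).$$

*Proof.* First let $N=1$. Let $U$ be the $(k+1)$-fold integral from $-1$ of $(I-\pi_k)u'$. Each of $U,\dots,U^{(k+1)}$ is a polynomial PI operator applied to $u'$. By orthogonality, $U^{(j)}(\pm1)=0$ for $j\le k$. Put
$$a_j:=\|U^{(j)}\|^2,\qquad b_j:=\int g_1|U^{(j)}|^2,\qquad e_j:=b_j-2jb_{j-1}.$$
For $1\le j\le k$, integration by parts gives $\int g_1U^{(j+1)}\cdot U^{(j-1)}=-b_j-a_{j-1}$. Hence
$$\theta_j:=\int g_1|U^{(j+1)}+2jU^{(j-1)}|^2=b_{j+1}-4j(b_j+a_{j-1})+4j^2b_{j-1}. \tag{7}$$
Rearranging,
$$e_{j+1}=\theta_j+(2j-2)e_j+4j\|xU^{(j-1)}\|^2 .$$
The coefficient of $e_1$ is zero, so induction gives $e_j\succeq0$ for $j\ge2$. Taking $j=k$ in (7), we obtain
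$$a_{k+1}\succeq b_{k+1}=\theta_k+2kb_k+2ke_k+4ka_{k-1}\succeq4ka_{k-1}.$$
With $\tau:=2\sqrt k$, it follows that
$$2(a_{k+1}-\tau a_k)=\|U^{(k+1)}+\tau U^{(k-1)}\|^2+(a_{k+1}-\tau^2a_{k-1})\succeq0 .$$
Since $u-U^{(k)}$ is a polynomial of degree at most $k+1$, Pythagoras' theorem gives
$$\|u'\|^2\succeq a_{k+1}\succeq\tau a_k\succeq\tau\|(I-\pi_{k+1})u\|^2 .$$

For general $N$, apply this along each coordinate direction and use
$$\sum_i\|(I-\pi^i_{k+1})u\|^2\succeq\sum_i\|\pi_{k+1}^1\cdots\pi_{k+1}^{i-1}(I-\pi_{k+1}^i)u\|^2=\|u\|^2-\|\pi u\|^2.\qquad∎$$

**Proposition 7.** *There exist $\delta>0$, polynomial PI operators $\mathcal R_0,\dots,\mathcal R_N$, and a polynomial matrix $F=[F_i]$ with $F_i=0$ for $i\ge1$, such that*
$$a(u,u)=\|\mathcal Wu\|^2-|F[u]|^2,\qquad \mathcal Wu:=(\sqrt\delta Ju,\mathcal R_0Ju,\dots,\mathcal R_NJu). \tag{8}$$
*The norm of $\mathcal Wu$ is taken in the weighted space $\mathbb W:=L_2\oplus L_2(g_0)\oplus\dots\oplus L_2(g_N)$.*

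*Proof.* By (3) and a Schur complement, there are $\delta,\mu>0$ such that
$$\tfrac12(M+M^T)+\operatorname{diag}(\mu I_n,0)-2\delta I>0\quad\text{on }\Omega.$$
Lemma 2 gives $a(u,u)+\mu\|u\|^2\succeq2\delta\|Ju\|^2$. Lemma 6, with $2\delta\sqrt k\ge\mu$, gives $\delta\|Ju\|^2\succeq\mu\|u\|^2-\mu\|\pi u\|^2$. Adding these,
$$a(u,u)+\mu\|\pi u\|^2\succeq\delta\|Ju\|^2.$$
Let $F[u]$ be the coordinates of $\sqrt\mu\,\pi u$ in an orthonormal basis. ∎

## VI. An Asymptotically Exact LMI for the $L_2$-Gain

### A. Construction of the LMI

Fix $\mathcal W$ and $F$ as in Proposition 7. Choose $d_0$ at least the degrees of $M,B,C,F$, and of $\mathcal WT_1$ if (2) is PIE-compatible. Enlarge it so that $\mathcal W(S_d\cap V)\subseteq S_{d+d_0}$ for every $d$ and every grid.

Given $d\geq1$ and a grid, let $\Pi$ be the orthogonal projection of $\mathbb W$ onto $S_{d+d_0}$. Let $\{\phi_k\}$ be an $L_2$-orthonormal basis of $\Phi_d:=S_d\cap V$, and put
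$$\xi_k:=\langle u,\phi_k\rangle,\qquad\rho_k:=\langle Bw-MJu,J\phi_k\rangle .$$
For a symmetric matrix $X$, define
$$\begin{aligned}q_X:={}&\gamma|\zeta|^2+\gamma|w|^2-2\zeta^T(C[u]+Dw)\\&+2\big\{\|\Pi\mathcal Wu\|^2-|F[u]|^2-\langle Bw,Ju\rangle\big\}-2\xi^TX\rho .\end{aligned} \tag{9}$$
Every linear functional of $u$ appearing here is determined by $\Pi\mathcal Wu$. Thus $q_X$ is a quadratic form on the finite-dimensional space
$$Y_d:=\{(\zeta,w,\Pi\mathcal Wu):\zeta\in\mathbb R^{n_z},\ w\in\mathbb R^{n_w},\ u\in V\}.$$
Our LMI in the variables $(X,\gamma)$ is
$$I+X>0,\qquad q_X>0\ \text{ on }Y_d\setminus\{0\}. \tag{10}$$
Let $\gamma_d$ be the infimum of the feasible $\gamma$.

The space $Y_d$ is computable by linear algebra. An element of $S_{d+d_0}$ is orthogonal to $\mathcal WV$ exactly when an explicit piecewise polynomial $\nu$ lies in $\mathcal N$. This means that $\nu_0=\sum_i\partial_i\nu_i$ on each cell, and that each $\nu_i$ is continuous in $s_i$ and vanishes on the flux faces normal to $s_i$.

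To each $X$ we associate the storage operator
$$\mathcal Pu:=u+\sum_{k,l}X_{kl}\xi_l\phi_k,$$
which maps $V$ into $V$. By (8),
$$\begin{aligned}Q(\zeta,w,u)&:=\gamma|\zeta|^2+\gamma|w|^2-2\zeta^T(C[u]+Dw)+2\langle MJu-Bw,J\mathcal Pu\rangle\\&=q_X+2\|(I-\Pi)\mathcal Wu\|^2 .\end{aligned} \tag{11}$$
If $q_X$ is positive definite, then $Q\ge\epsilon(|w|^2+\|u\|_1^2)$ for some $\epsilon>0$. Taking $\zeta=z/\gamma$, every weak solution then satisfies
$$\tfrac d{dt}\langle u,\mathcal Pu\rangle\le(\gamma-\epsilon)|w|^2-\gamma^{-1}|z|^2-\epsilon\|u\|_1^2. \tag{12}$$

### B. A Second-Order Error Bound

Let $|u|_d$ be the norm of the $L_2$-projection of $Ju$ onto $S_{d+d_0}$. For $p\in S_{d+d_0}$, let
$$[p]_d:=\operatorname{dist}(p,\mathcal N\cap S_{d+d_0}).$$
Then, for $u\in V$,
$$|\langle p,Ju\rangle|\le[p]_d\,|u|_d,\qquad|u|_d\le\|u\|_1,\qquad\delta|u|_d^2\le\|\Pi\mathcal Wu\|^2. \tag{13}$$
Put $L_\infty=L_\infty^\dagger:=\iota$. For $\omega\in\mathbb R\cup\{\infty\}$, define the residual
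$$\eta_d(\omega):=\sum_{p\text{ column of }B}\ \min_{\phi\in\Phi_d}[L_\omega\phi-p]_d\ +\sum_{p\text{ column of }[C\ F]}\ \min_{\psi\in\Phi_d}[L^\dagger_\omega\psi-p]_d,$$
where $\phi,\psi$ may be complex.

**Proposition 8.** *Let (2) be exponentially stable. There are $\eta_0,K_0>0$, independent of $d$ and of the grid, such that (10) is feasible whenever*
$$\eta_d(\omega)\le\eta_0\quad\text{and}\quad\gamma>\|G(i\omega)\|+K_0\eta_d(\omega)^2\qquad\text{for all }\omega\in\mathbb R\cup\{\infty\}.$$

*Proof.* We verify the hypothesis of Lemma 3 for $q_0$, the form (9) with $X=0$.

*Finite frequencies.* Let $(\zeta,w,u)$ be complex with $\rho=i\omega\xi$. This means
$$\langle L_\omega u-Bw,J\chi\rangle=0\qquad(\chi\in\Phi_d). \tag{14}$$
Write $\eta:=\eta_d(\omega)$, and assume $\eta_0\le1$. Choose $\phi\in\Phi_d$, linear in $w$, such that $r:=L_\omega\phi-Bw$ satisfies $[r]_d\le\eta|w|$. Put $e:=u-\phi$. By (4), $\|\phi-u_\omega\|_1\le K\eta|w|$.

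By (14) with $\chi=\phi$,
$$\langle L_\omega u-Bw,Ju\rangle=\langle L_\omega e,Je\rangle+\langle r,Je\rangle.$$
Also, $(I-\Pi)\mathcal W\phi=0$. Applying (8) to $u$ and to $e$, the expression in braces in (9) equals
$$\|\Pi\mathcal We\|^2-|F[e]|^2+\operatorname{Re}\langle r,Je\rangle. \tag{15}$$

Next, (14) gives $\langle J(u-u_\omega),L_\omega^\dagger\psi\rangle=0$ for all $\psi\in\Phi_d$. For each column $p$ of $[C\ F]$, it follows from (13) that
$$|\langle J(u-u_\omega),p\rangle|\le[L_\omega^\dagger\psi-p]_d\,|u-u_\omega|_d.$$
Minimizing over $\psi$ and summing over the columns,
$$|C[u-u_\omega]|+|F[u-u_\omega]|\le\eta\big(|e|_d+K\eta|w|\big).$$
In particular, $|F[e]|\le\eta|e|_d+K\eta|w|$. Substitution in (9) and (15) yields
$$\begin{aligned}q_0\ge{}&(\gamma-\|G(i\omega)\|)(|\zeta|^2+|w|^2)+2\|\Pi\mathcal We\|^2-2\big(\eta|e|_d+K\eta|w|\big)^2\\&-2\eta|w||e|_d-2\eta|\zeta|\big(|e|_d+K\eta|w|\big).\end{aligned}$$
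If $\eta_0^2\le\delta/8$, then (13) and Young's inequality give
$$q_0\ge\big(\gamma-\|G(i\omega)\|-K_0\eta^2\big)(|\zeta|^2+|w|^2)+\|\Pi\mathcal We\|^2. \tag{16}$$
Since $e=u$ when $w=0$, the right side is positive at every nonzero element of $Y_d$ satisfying (14).

*Infinite frequency.* If $\xi=0$, then $\langle Ju,\iota\psi\rangle=0$ for all $\psi\in\Phi_d$. Hence
$$|B[u]|+|C[u]|+|F[u]|\le\eta_d(\infty)|u|_d,$$
and (16) follows in the same way with $e=u$.

*Positivity of the storage.* Lemma 3 now gives $X$ with $q_X>0$. Integrate (12) over $[0,\infty)$ with $w=0$. By exponential stability, $\langle u(0),\mathcal Pu(0)\rangle>0$ whenever $u(0)\ne0$. Taking $u(0)\in\Phi_d$ gives $I+X>0$. ∎

The residual decays as follows.

**Lemma 9.** *Let (2) be exponentially stable.*

1. *For any choice of grids, $\sup_\omega\eta_d(\omega)\to0$ as $d\to\infty$.*
2. *If $N=2$ and the grid is geometric of order $d$, then $\sup_{|\omega|\le\omega_0}\eta_d(\omega)\le Ke^{-cd}$.*
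3. *If (2) is of Laplacian type and the grid is trivial, then $\sup_{|\omega|\le\omega_0}\eta_d(\omega)\le Kd^{-4}$.*

*Here $\omega_0<\infty$ is arbitrary, and the constants may depend on it.*

*Proof.* Part 1 is proved in Appendix I, and Parts 2 and 3 in Appendix II. ∎

### C. Main Result

**Theorem 10.** *Let (2) be strongly parabolic, and choose a grid for each $d$.*

**(i) Exactness.** *For $\gamma>0$, the following are equivalent:*

- *(a) the PDE is exponentially stable and $\gamma^*<\gamma$;*
- *(b) the LMI (10) is feasible for some $d$;*
- *(c) the LMI (10) is feasible for all large $d$.*

**(ii) LPI certificates.** *If (2) is PIE-compatible, every solution of (10) gives an operator $\mathcal P$ satisfying (6) with degree at most $Kd$, on the same grid.*

**(iii) Exponential rate.** *Let $N=2$, and let the PDE be exponentially stable with $\gamma^*>\|D\|$. On geometric grids of order $d$,*
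$$0\le\gamma_d-\gamma^*\le Ke^{-cd}\quad\text{for all large }d.$$

**(iv) Rate for monomials.** *If, in addition, the PDE is of Laplacian type, then on the trivial grid*
$$0\le\gamma_d-\gamma^*\le Kd^{-8}\quad\text{for all large }d.$$

*Proof.* (i) Proposition 8 and Lemma 9.1 show that (a) implies (c), which implies (b). Under (b), $\mathcal P$ is bounded and coercive. Then (12) gives exponential stability and $(\gamma^*)^2\le\gamma(\gamma-\epsilon)$.

(ii) Put $u=\mathcal T_0v+T_1w$. Since $u$ satisfies the boundary conditions and $\mathcal Pu\in V$, Green's formula identifies (5) with $Q$ in (11).

The positive form $q_X$ is a sum of squares of linear functionals of $(\zeta,w,\Pi\mathcal Wu)$. Each functional has the form $b^T(\zeta,w)+\int_\Omega R(\theta)v(\theta)d\theta$ with $R\in S_{Kd}$, so its square is a term allowed by Definition 1. By the choice of $d_0$,
$$(I-\Pi)\mathcal Wu=(I-\Pi)\mathcal W\mathcal T_0v.$$
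This is a PI operator of degree at most $Kd$ applied to $v$. Hence $-\mathcal Q\in\Xi_{Kd}$.

Finally, for small $\epsilon>0$,
$$\langle u,(\mathcal P-\epsilon I)u\rangle=(1-\epsilon)\Big\|u-\sum_k\xi_k\phi_k\Big\|^2+\xi^T\big((1-\epsilon)I+X\big)\xi$$
is also a sum of allowed terms.

(iii), (iv) The lower bounds follow from (i). Since $G(i\omega)\to D$ and $\|D\|<\gamma^*$, there is $\omega_0$ such that $\|G(i\omega)\|\le\gamma^*-c$ for $|\omega|\ge\omega_0$. By Proposition 8 and Lemma 9.1, for large $d$,
$$\gamma_d\le\gamma^*+K_0\sup_{|\omega|\le\omega_0}\eta_d(\omega)^2 .$$
Lemmas 9.2 and 9.3 complete the proof. ∎

Together with Lemma 4, this gives a converse to the main theorem of [1].

**Corollary 11.** *Let (2) be PIE-compatible and exponentially stable. For every $\gamma>\gamma^*$, the LPI (6) has a solution with polynomial parameters. If (2) is of Laplacian type and $\gamma^*>\|D\|$, the optimal value of (6) at degree $d$ lies in $[\gamma^*,\gamma^*+Kd^{-8}]$ for all large $d$.*

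*Computational complexity.* The matrices in (10) have size $O(d^N)$ on the trivial grid and $O(d^{2N})$ on the geometric grid. Under the assumptions of (iii), accuracy $\varepsilon$ is therefore certified with matrices of size $O(\log^4(1/\varepsilon))$. The condition $\gamma^*>\|D\|$ is automatic if $D=0$ and $G\not\equiv0$.

## VII. Examples

### A. KISS Model

System (1) has $M=\operatorname{diag}(-\lambda,1,1)$, $B=C=(1,0,0)^T$ and $D=0$. It is of Laplacian type, and is exponentially stable for $\lambda<\pi^2/2$. For $\lambda>0$, the original test is never feasible, by Proposition 5. For the LMI (10), we can determine the exact order of the error.

**Proposition 12.** *For (1) with $\lambda<\pi^2/2$, on the trivial grid,*
$$cd^{-8}\le\gamma_d-\gamma^*\le Kd^{-8}\quad\text{for all large }d.$$

*Proof.* Expansion in eigenfunctions gives $G(i\omega)=\sum_kb_k^2/(i\omega+\mu_k)$ with $\mu_k>0$. Thus $\gamma^*=G(0)>0$, and Theorem 10(iv) gives the upper bound.

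Let $u_0$ be the steady state for $w=1$. Then $Q(1,1,u_0)=2(\gamma-\gamma^*)$ for every $X$. If (10) holds, (11) implies
$$\gamma-\gamma^*\ge\delta\operatorname{dist}(f,S_{d+d_0})^2,\qquad f:=\partial_xu_0 .$$
Let $f_j$ be the $L_2$-projection of $f$ onto $S_{2^j}$, and let $E_j:=\|f-f_j\|$. It suffices to show that $E_j\ge c2^{-4j}$.

By Appendix II-C, $E_j\le K2^{-4j}$. Apply Markov's inequality $\|\partial_xp\|\le Kk^2\|p\|$, valid for $p\in S_k$, to the differences $f_{l+1}-f_l$. Summing over $l<j$ gives $\|\partial_x^3f_j\|\le K4^j$.

Place a corner at the origin, with $\Omega$ in the positive quadrant. At the corner, $\Delta u_0=-1$. By (20) below, $u_0+\Sigma$ is a quadratic polynomial up to $O(|s|^{5/2})$, where $\Sigma$ is given by (19). The function
$$\partial_x^4\Sigma=-\tfrac2\pi\operatorname{Im}(x+iy)^{-2}$$
is positive in the open quadrant and homogeneous of degree $-2$.

Take a smooth $\vartheta\ge0$, not identically zero, with compact support in that quadrant. Put $\vartheta_h:=\vartheta(\cdot/h)$. For small $h$,
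$$c-Kh^{1/2}\le|\langle\partial_x^3f,\vartheta_h\rangle|\le E_j\|\partial_x^3\vartheta_h\|+\|\partial_x^3f_j\|\|\vartheta_h\|\le K(E_jh^{-2}+4^jh).$$
Choosing $h=\epsilon4^{-j}$, with $\epsilon$ small and fixed, gives $E_j\ge c2^{-4j}$. ∎

### B. Other Parabolic Systems

The three variations in [1, Sec. VII-B] are stable and of Laplacian type, so all parts of Theorem 10 apply to them.

For a boundary disturbance, consider $\dot u=\Delta u$ and $z=\int_\Omega u$, with $\partial_xu(1,y)=(1-y^2)w$ and $u=0$ on the other sides. Here $B=(0,1-y^2,0)^T$ and $T_1=(1+x)(1-y^2)$. This system is excluded from the main theorem of [1], whereas Parts (i)–(iii) of Theorem 10 apply.

## VIII. Conclusion

Once one weight per variable is added to the cone, the LPI test for the $L_2$-gain is asymptotically necessary for strongly parabolic systems. Some change to the original cone is unavoidable, even for the KISS model. In two dimensions, the certified bounds converge exponentially on geometric grids, and at the rate $d^{-8}$ with monomials for systems of Laplacian type.

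The converse does not cover the hyperbolic or non-diffusing components allowed in [1], or disturbances in Dirichlet data. The constants in the rates are not explicit. The lower bound in Proposition 12 concerns the LMI (10), and we do not know whether the full LPI (6) can converge faster.

## References

[1] D. S. Jagt and M. M. Peet, "$L_2$-gain analysis of coupled linear 2D PDEs using linear PI inequalities," arXiv:2203.15257, 2022.

[2] D. S. Jagt and M. M. Peet, "$H_\infty$-optimal estimator synthesis for coupled linear 2D PDEs using convex optimization," arXiv:2402.05061, 2024.

[3] D. S. Jagt and M. M. Peet, "A state-space representation of coupled linear multivariate PDEs and stability analysis using SDP," arXiv:2508.14840, 2025.

[4] S. Shivakumar, A. Das, and M. M. Peet, "Dual representations and $H_\infty$-optimal control of partial differential equations," arXiv:2208.13104, 2022.

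[5] A. Talitckii and M. M. Peet, "Stable rational approximation of PDE transfer functions with $H_\infty$ error bounds," arXiv:2610.08497, 2026.

[6] M. Bajodek, A. Seuret, and F. Gouaisbaut, "On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation," arXiv:2207.08423, 2022.

[7] P. J. Goulart and S. Chernyshenko, "Global stability analysis of fluid flows using sum-of-squares," *Physica D*, vol. 241, 2012.

[8] R. Katz and E. Fridman, "Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs," *Automatica*, vol. 122, 2020.

[9] W. Prager and J. L. Synge, "Approximations in elasticity based on the concept of function space," *Quart. Appl. Math.*, vol. 5, 1947.

[10] A. H. Schatz, "An observation concerning Ritz–Galerkin methods with indefinite bilinear forms," *Math. Comp.*, vol. 28, 1974.

[11] C. Schwab, *p- and hp-Finite Element Methods*. Oxford University Press, 1998.

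[12] M. Costabel, M. Dauge, and S. Nicaise, "Analytic regularity for linear elliptic systems in polygons and polyhedra," arXiv:1002.1772.

[13] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, vol. 107, 2006.

[14] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems Control Lett.*, vol. 28, 1996.

[15] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, vol. I. Springer, 1972.

[16] C. B. Morrey and L. Nirenberg, "On the analyticity of the solutions of linear elliptic systems of partial differential equations," *Comm. Pure Appl. Math.*, vol. 10, 1957.

[17] C. B. Morrey, *Multiple Integrals in the Calculus of Variations*. Springer, 1966.

## Appendix I. Uniform Convergence of the Residual

We prove Lemma 9.1. Refining the grid enlarges $\Phi_d$ and $\mathcal N\cap S_{d+d_0}$, so it suffices to treat the trivial grid.

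*The polynomials in $V$ are dense in $V$.* The space $V$ has an orthogonal basis of products of sines and cosines. Each factor is a $C^1$-limit of polynomials with the same endpoint values.

*The polynomials in $\mathcal N$ are dense in $\mathcal N$.* Let $f=(f_0,\dots,f_N)$ be orthogonal to all of them. Then
$$\langle f_0,\partial_i\tau\rangle+\langle f_i,\tau\rangle=0$$
for every polynomial $\tau$ vanishing on the flux faces normal to $s_i$. This extends to smooth compactly supported $\tau$, by approximating $\tau/g_i$ in $C^1$. Hence $f=Jf_0$ with $f_0\in H^1$. If $s_i=\pm1$ is a Dirichlet face, taking $\tau$ to be any polynomial multiple of $1\pm s_i$ shows that $f_0$ vanishes on it. Thus $f\in JV=\mathcal N^\perp$, as required.

Consequently, $[p]_d$ decreases to $\operatorname{dist}(p,\mathcal N)$ for every polynomial $p$.

Now fix a column $p$ of $B$ and $\epsilon>0$. Given $\omega_1\in\mathbb R$, approximate the solution of $L_{\omega_1}u-p\in\mathcal N$ by a polynomial $\phi\in V$. We can arrange that $[L_{\omega_1}\phi-p]_d<\epsilon$ for large $d$. Then
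$$[L_\omega\phi-p]_d<\epsilon+|\omega-\omega_1|\,\|\phi\|.$$

Next, $\iota V+\mathcal N$ is dense in $L_2$, since $Ju\perp\iota V$ with $u\in V$ forces $u=0$. Some polynomial $\phi\in V$ therefore satisfies $[\iota\phi-p]_d<\epsilon$ for large $d$. Then
$$[L_\omega(\phi/(i\omega))-p]_d<\epsilon+\|MJ\phi\|/|\omega| .$$

Every point of $\mathbb R\cup\{\infty\}$ thus has a neighborhood on which the residual of $p$ is below $2\epsilon$ for large $d$. Compactness gives uniform convergence. The columns of $C$ and $F$ are treated in the same way. ∎

## Appendix II. Rates in Two Dimensions

Let $N=2$ and $|\omega|\le\omega_0$. Let $u\in V$ solve $\sigma:=L_\omega u-p\in\mathcal N$ for a column $p$ of $B$. The columns of $[C\ F]$ are handled by replacing $(M,\omega)$ with $(M^T,-\omega)$.

By (4), $\|u\|_1\le K$. Also, $\sigma_0=\partial_x\sigma_1+\partial_y\sigma_2$, and $\sigma$ satisfies the flux conditions. In this appendix, $r$ denotes the distance to the nearest corner, and $f$ is any scalar component of $Ju$ or $\sigma$.

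### A. Regularity and Commuting Approximation

We use classical local analytic regularity [16], [17, Ch. 6], in the following form. Consider a strongly elliptic second-order divergence-form system on a disc, or on a half-disc with Dirichlet or natural conditions on the flat side. If its coefficients and data are analytic, an $H^1$ solution satisfies $|\partial^\alpha u|\le K^{|\alpha|+1}\alpha!$ on the concentric set of half the radius. The constant depends only on the radius, the ellipticity constant, the analytic bounds on the coefficients and data, and the $H^1$ norm of $u$.

We claim that, for some $\beta\in(0,\tfrac12)$,
$$|\partial^\alpha f|\le K^{|\alpha|+1}\alpha!\;r^{\beta-1-|\alpha|}\qquad\text{for all }\alpha. \tag{17}$$

The proof combines Widman's hole-filling argument with dyadic scaling as in [12]. Place a corner at the origin, and let $\mathcal E(t):=\int_{\Omega\cap\{|s|<t\}}|\nabla u|^2$. If both adjacent sides are flux sides, let $\bar u_t$ be the mean of $u$ over $\Omega\cap\{t<|s|<2t\}$. Otherwise let $\bar u_t:=0$.

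Test the equation with $\chi^2(u-\bar u_t)$, where $\chi$ is a cutoff between the radii $t$ and $2t$. By (3), Young's inequality, and Poincaré's inequality on the quarter annulus,
$$\mathcal E(t)\le K\big(\mathcal E(2t)-\mathcal E(t)\big)+K\int_{\Omega\cap\{|s|<2t\}}(1+|u|^2).$$
Since $H^1\subset L_4$, the last term is at most $Kt$. Hence $\mathcal E(t)\le\theta\mathcal E(2t)+Kt$ with $\theta<1$. Iteration gives $\mathcal E(t)\le Kt^{2\beta}$ for some $\beta\in(0,\frac12)$. In particular, $|\bar u_t-\bar u_{2t}|\le Kt^\beta$, so $\bar u_t$ is bounded.

The functions $t^{-\beta}(u(t\,\cdot)-\bar u_t)$ are thus bounded in $H^1$ on the quarter annulus $\frac12<|s|<4$. They solve uniformly elliptic systems of the same form, whose coefficients and data are polynomials of fixed degree with bounded coefficients. Local analytic regularity gives (17). In particular, $f\in W^{1,1}(\Omega)$ and $u\in W^{2,1}(\Omega)$.

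We now define the approximation operators. Let $d\ge2$, $\ell:=\lfloor d/2\rfloor$, and
$$m_k:=\min\{1,\max\{0,k/\ell-1\}\}.$$
On $[-1,1]$, let $\mathcal I$ multiply the $k$th Legendre coefficient by $1-m_k$, as in a de la Vallée Poussin mean. Put
$$\hat{\mathcal I}\varphi(x):=\varphi(-1)+\int_{-1}^x\mathcal I\varphi' .$$
Both operators have range of degree at most $d$ and reproduce polynomials of degree at most $\ell$. Moreover, $\hat{\mathcal I}$ preserves both endpoint values, and $(\hat{\mathcal I}\varphi)'=\mathcal I\varphi'$. Apply them on each grid interval by scaling, and set
$$\phi:=\hat{\mathcal I}_x\hat{\mathcal I}_yu,\qquad\nu:=\big(\mathcal I_x\mathcal I_y\sigma_0,\ \hat{\mathcal I}_x\mathcal I_y\sigma_1,\ \mathcal I_x\hat{\mathcal I}_y\sigma_2\big).$$

These properties give $\phi\in\Phi_d$ and $\nu\in\mathcal N\cap S_d$, as well as
$$\nabla\phi=(\mathcal I_x\hat{\mathcal I}_y\partial_xu,\ \hat{\mathcal I}_x\mathcal I_y\partial_yu).$$
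If there is no Dirichlet side, add a constant to $\phi$ so that $u-\phi$ has mean zero. Poincaré's inequality then gives
$$[L_\omega\phi-p]_d\le\|L_\omega(\phi-u)\|+\|\sigma-\nu\|\le K\max_{f,\mathcal O}\|f-\mathcal Of\|, \tag{18}$$
where $\mathcal O$ ranges over $\mathcal I_x\mathcal I_y$, $\hat{\mathcal I}_x\mathcal I_y$ and $\mathcal I_x\hat{\mathcal I}_y$.

### B. Geometric Grids

Since Legendre polynomials are bounded by $1$, we have $\|\mathcal I\|_{L_1\to L_\infty}\le d^2$. On the reference square, it follows that
$$\|\mathcal O\|_{W^{1,1}\to L_\infty}\le Kd^4.$$

A corner cell has side $h=2^{-d}$. By (17), the rescaled $f$ has $W^{1,1}$ and $L_2$ norms at most $Kh^{\beta-1}$. The $L_2$ error on this cell is therefore at most $Kd^4h^\beta$.

Any other cell has sides no longer than its distance $t$ to the corners. By (17), the rescaled $f$ extends holomorphically to a fixed neighborhood of the reference square, with bound $Kt^{\beta-1}$. Its Chebyshev truncation of degree $\ell$ has $C^1$ error at most $Kt^{\beta-1}e^{-cd}$. Since $\mathcal O$ reproduces this truncation,
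$$|f-\mathcal Of|\le Kd^4e^{-cd}r^{\beta-1}\quad\text{on the cell}.$$
As $r^{\beta-1}\in L_2(\Omega)$, (18) proves Lemma 9.2. ∎

### C. The Trivial Grid

*Step 1: Corner expansion.* For a system of Laplacian type, $u$ satisfies homogeneous Dirichlet or Neumann conditions, and
$$\Delta u=\varphi:=p_*+M_*Ju$$
with polynomial $p_*,M_*$. Reflect $u$ oddly across Dirichlet sides and evenly across Neumann sides. Interior estimates give $u\in H^2$, and then $u\in W^{2,4}$. Hence $\varphi$ is Hölder continuous on $\Omega$ with exponent $\frac12$.

Place a corner at the origin, with $\Omega$ in the positive quadrant. If both adjacent sides are Dirichlet, put
$$\Sigma:=\tfrac12y^2+\tfrac1\pi\operatorname{Im}\big[(x+iy)^2\log(x+iy)\big]. \tag{19}$$
Otherwise, label the axes so that $x=0$ is a Neumann side, and put $\Sigma:=y^2/2$. In both cases $\Delta\Sigma=1$, and $\Sigma$ satisfies the two boundary conditions.

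The reflection $\tilde u$ of $u-\varphi(0)\Sigma$ satisfies $|\Delta\tilde u|\le K|s|^{1/2}$ on the unit disc. Let $\Gamma(s,\theta)$ be $\frac1{2\pi}\log|s-\theta|$ minus its quadratic Taylor polynomial in $s$ at $0$. Then
$$|\Gamma(s,\theta)|\le\begin{cases}K|s|^3/|\theta|^3,&|\theta|\ge2|s|,\\ K\big(\big|\log(|s-\theta|/|\theta|)\big|+|s|^2/|\theta|^2\big),&|\theta|<2|s|.\end{cases}$$
Thus $\int_{|\theta|<1}\Gamma(s,\theta)\Delta\tilde u(\theta)d\theta=O(|s|^{5/2})$. This integral differs from $\tilde u$ by a harmonic function. Therefore, near the corner,
$$u=\varphi(0)\Sigma+\mathsf h+R,\qquad|R|\le Kr^{5/2}, \tag{20}$$
where $\mathsf h$ is a harmonic polynomial of degree at most $2$. Being unique, $\mathsf h$ inherits the parities of $\tilde u$, so it satisfies the boundary conditions.

The remainder also satisfies the boundary conditions, and
$$\Delta R-M_*JR=p_*-\varphi(0)+M_*J(\varphi(0)\Sigma+\mathsf h).$$
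The derivatives of order $k$ of the right side are $O(r^{-k})$. Elliptic estimates on rescaled quarter annuli give $|\partial^\alpha R|\le K_\alpha r^{2-|\alpha|}$. Consequently,
$$|\partial^\alpha f|\le K_\alpha r^{1-|\alpha|}\qquad(|\alpha|\ge2). \tag{21}$$

*Step 2: Best approximation.* Let $m\in\{0,1\}$, and suppose that $|\partial^\alpha\psi|\le K_\alpha r^{m-|\alpha|}$ for $|\alpha|>m$. We claim that
$$\|(I-\pi_\ell^x)\psi\|\le K\ell^{-2m-2}, \tag{22}$$
and likewise in $y$. Put $h:=\ell^{-2}$ and $t:=1-|y|$, so that $r$ is comparable to $1-|x|+t$. We use the Legendre estimate [11, Ch. 3]
$$\|(I-\pi_\ell)\chi\|^2\le K\ell^{-10}\int_{-1}^1(1-x^2)^5|\chi^{(5)}|^2 .$$
It gives
$$\|(I-\pi_\ell)\partial_y^j\psi(\cdot,y)\|^2\le Kh^5t^{2m-2j-4}\qquad(0\le j\le m). \tag{23}$$
With $j=0$, the region $t\ge h$ contributes at most $Kh^{2m+2}$ to the square of the left side of (22).

For $t<h$, expand $\psi$ in $y$ to order $m$ about the line $t=h$. Since $\|\partial_y^{m+1}\psi(\cdot,y)\|\le Kt^{-1/2}$, the remainder has norm at most $Kh^{m+1/2}$ in $L_2(dx)$. By (23), the projection error of each Taylor term obeys the same bound. These strips therefore also contribute at most $Kh^{2m+2}$, which proves (22).

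*Step 3: The commuting operators.* In one variable, $\|\mathcal I\|_{L_2\to L_2}\le1$ and $\|(I-\mathcal I)\chi\|\le\|(I-\pi_\ell)\chi\|$. To treat $\hat{\mathcal I}$, expand in Legendre polynomials:
$$\chi=\sum_ka_kP_k,\qquad\chi'=\sum_k(2k+1)b_kP_k .$$
Then $a_k=b_{k-1}-b_{k+1}$ for $k\ge1$. The $k$th coefficient of $\chi-\hat{\mathcal I}\chi$ vanishes for $k<\ell$. For $k\ge\ell$, it equals
$$m_{k-1}b_{k-1}-m_{k+1}b_{k+1}=m_{k-1}a_k-(m_{k+1}-m_{k-1})b_{k+1}.$$
Since $|m_{k+1}-m_{k-1}|\le2/\ell$ and $\|P_k\|^2\le3\|P_{k+1}\|^2$,
$$\|\chi-\hat{\mathcal I}\chi\|\le\|(I-\pi_\ell)\chi\|+2\ell^{-2}\|(I-\pi_\ell)\chi'\|.$$

Finally, write $f-\mathcal I_x\hat{\mathcal I}_yf=(I-\mathcal I_x)f+\mathcal I_x(I-\hat{\mathcal I}_y)f$. By (21), estimate (22) applies to $f$ with $m=1$ and to $\partial_yf$ with $m=0$. Hence
$$\|f-\mathcal I_x\hat{\mathcal I}_yf\|\le K\ell^{-4}.$$
The other two operators $\mathcal O$ are treated in the same way, and (18) proves Lemma 9.3. ∎
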